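# A sharp Hölder threshold of 1/9 for the boundary shift in modulated escape driven by colored noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Escape driven by fast Ornstein–Uhlenbeck noise is commonly reduced to a white-noise problem whose absorbing boundary is displaced in proportion to $k=\sqrt{\tau_s/\tau}$. We determine how rough a time-dependent force may be for this reduction to hold. We consider bounded one-dimensional forces that are $\beta$-Hölder in space and measurable in time, and the mean first passage time truncated at a fixed horizon. The worst-case error is $k^{\gamma+o(1)}$, with $\gamma=5\beta/(1-4\beta)$ for $0<\beta\le1/8$ and $\gamma=1+2\beta$ for $1/8\le\beta<1/2$. The reduction is therefore uniformly correct to first order if and only if $\beta>1/9$. For each $0<\beta<1/9$ we construct a single force for which no displacement of order $k$ gives the leading correction.

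## I. Introduction

Noise-activated escape, which Kramers [1] treated as a problem of Brownian motion, is well understood when the noise is white. Real noise has a correlation time $\tau_s$. If $\tau_s$ is short compared with the time scale $\tau$ of the system, boundary-layer theory [2,3] shows that the leading correction to the mean first passage time (MFPT) has order $k=\sqrt{\tau_s/\tau}$ and arises at the absorbing boundary. This result underlies the theory of neurons with synaptic filtering [4,5].

Schuecker, Diesmann, and Helias [6] extended it to time-dependent forces. Their rule is to solve the white-noise problem with the threshold moved outward by $k\alpha/2$, where $\alpha=\sqrt2\,|\zeta(1/2)|$. They conclude that the bulk makes no first-order contribution, whatever the potential. Their derivation is a formal expansion for smooth forces and moderate frequencies. We ask how far these restrictions can be removed.

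The closest rigorous results concern problems without an absorbing boundary. Röckner and Xie [7] obtain weak rates, of order $k^\beta$ in our notation, for diffusion approximations with $\beta$-Hölder coefficients. Ling, Riedel, and Scheutzow [8] prove a Wong–Zakai theorem for singular drifts. Neither resolves a correction of order $k$. For the Euler scheme with step $k^2$, a Hölder drift still allows an error $k^{1+\beta-o(1)}$ [9], which might suggest that any $\beta>0$ suffices. On the other hand, fast-noise asymptotics of static ratchets are known to depend on the smoothness of the potential [10].

In Section II we state the worst-case error exponent of the rule for bounded $\beta$-Hölder forces with $0<\beta<1/2$, taking the truncated MFPT as the observable. Above $\beta=1/9$ the rule is correct to first order, however fast the modulation. At and below $1/9$ it fails in the worst case. Section III proves the lower bounds with two examples: traveling ridges that act as a ratchet, and a traveling wave. Section IV shows that no force in the class induces a drift with a smaller exponent than these examples. The boundary layer and the passage from the local to the global estimate are treated in the appendices.

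## II. Reduction to white noise for rough forces

### A. Setting and result

In dimensionless time $s$, the system of [6] is

$$
\frac{dy}{ds}=f(y,s)+\frac zk,\qquad k\,dz=-\frac zk\,ds+dW. \tag{1}
$$

Fix $y(0)=y_0<\theta$ and a horizon $S>0$. The initial noise $z(0)$ is stationary, that is, centered Gaussian with variance $1/2$. For $0\le\beta\le1$, let $\mathcal C_\beta$ be the class of Borel forces with

$$
|f|\le1,\qquad |f(y,s)-f(y',s)|\le|y-y'|^\beta\quad\text{for }|y-y'|\le1 .
$$

For small $\beta$, equations such as (1) need not have unique solutions [11]. By a solution we mean any solution adapted to a filtration $(\mathcal F_s)$ for which $W$ is a Brownian motion. Paths are continued beyond $\theta$.

Let $T$ be the smaller of $S$ and the first time at which $y$ reaches $\theta$, and put $m_k(f)=\mathbb ET$. Let $\tilde m_k(f)$ be the same quantity for the reduced system

$$
d\tilde y=f(\tilde y,s)\,ds+dW,\qquad \tilde y(0)=y_0,\qquad \tilde\theta=\theta+k\alpha/2 . \tag{2}
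$$

The worst-case error $\mathcal E_\beta(k)$ is the supremum of $|m_k(f)-\tilde m_k(f)|$ over $f\in\mathcal C_\beta$ and over all solutions.

**Theorem 1.** *Let $0<\beta<1/2$ and*

$$
\gamma=\begin{cases}\dfrac{5\beta}{1-4\beta},&\beta\le1/8,\\[2mm] 1+2\beta,&\beta\ge1/8.\end{cases}
$$

*There is $c>0$ such that, for every $\delta>0$ and all sufficiently small $k$,*

$$
c\,k^{\gamma}\le\mathcal E_\beta(k)\le k^{\gamma-\delta}.
$$

*The lower bound also holds for $\beta=0$, with $\gamma=0$. It is attained by $k$-dependent Lipschitz forces that also satisfy $|f(y,s)-f(y,s')|\le|s-s'|^{\beta/2}$.*

The classes are nested, and $\gamma=1$ at $\beta=1/9$. Hence $\mathcal E_\beta(k)=o(k)$ if and only if $\beta>1/9$. Below this threshold the force need not depend on $k$.

**Theorem 2.** *For each $0<\beta<1/9$ there is one force $f\in\mathcal C_\beta$, Lipschitz on $\mathbb R\times[0,S']$ for every $S'<S$, such that*

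$$
\liminf_{k\to0}\frac{m_k(f)-\tilde m_k(f)}k=-\infty .
$$

*This remains true if $k\alpha/2$ is replaced by any displacement $O(k)$.*

Throughout, $\lambda=\log(1/k)$ and $\eta=k^\delta$, with $\delta>0$ fixed and small. We write $a\preceq b$ if $|a|\le\eta^{-C}b$ for all sufficiently small $k$, with $C$ independent of $\delta$. This notation absorbs constants and powers of $\lambda$, even those that depend on $\delta$. Since $\delta$ is arbitrary, the upper bound amounts to $\mathcal E_\beta\preceq k^\gamma$.

A quantity is *negligible* if it is $O(k^N)$ for every $N$. Pathwise estimates are made outside a negligible event. Unless stated otherwise, we assume that $|z|\le\lambda$ and that increments of $W$ over the intervals considered are at most $\lambda$ times the square root of their length.

### B. Separation of boundary and bulk

The variable $X=y+kz$ obeys the exact equation

$$
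dX=f(y,s)\,ds+dW .
$$

It is driven by white noise but feels the force at the displaced point $y$.

For a Borel force $g$ with $|g|\le1$, let $U_g(x,s)$ be the mean remaining truncated passage time of (2) with force $g$. Extend it oddly about $\tilde\theta$, and by zero for $s\ge S$. Put $\phi_g=\partial_xU_g$ and $P_t=e^{t\partial_x^2/2}$. Then

$$
U_g(\cdot,s)=\int_s^SP_{s'-s}\,q(\cdot,s')\,ds',
$$

where $q$ is the odd extension of $1+g\phi_g$. Indeed, differentiation gives a Volterra equation for $\phi_g$ with a unique bounded solution, and the Itô–Krylov formula identifies $U_g$. Since $q$ is bounded, heat kernel estimates give $|\phi_g|\le C$ and

$$
|\phi_g(x,s)-\phi_g(x',s')|\le C|x-x'|\log\big(2+|x-x'|^{-1}\big)+C|s-s'|^{1/2}. \tag{3}
$$

Suppose that $g\in\mathcal C_\beta$ with $0<\beta<1$, and that $d=\min(1,\tilde\theta-x)>0$. Then $|\partial_x^jP_tq(x)|\le Ct^{-j/2}\min(1,(\sqrt t/d)^\beta)$ for $j=2,3$. Integration over $t$ gives, for $|x-x'|\le d/2$,

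$$
|\phi_g'(x,s)|\le C\log\frac2d,\qquad |\phi_g'(x,s)-\phi_g'(x',s)|\le C\Big(\frac{|x-x'|}d\Big)^\beta . \tag{4}
$$

For $g=0$ and $s<S$,

$$
\phi_0(x,s)=-2\int_0^{S-s}(2\pi t)^{-1/2}e^{-(x-\tilde\theta)^2/2t}\,dt<0 .
$$

It is convenient to blur the threshold. Let $T_-$ and $T_+$ be the truncated passage times for an independent threshold that is uniform on $[\theta-k^2,\theta]$ and on $[\theta,\theta+k^2]$, respectively. Let $T^*$ be the one for the threshold $\theta+k^2$. Then $T_-\le T\le T_+\le T^*$, so it suffices to estimate $\mathbb ET_\pm$.

**Lemma 1.** *For Borel forces $f,g$ bounded by $1$, any solution of (1), and $d\ge0$,*

$$
\mathbb E\int_0^{T^*}\mathbf 1\{X_s>\theta-d\}\,ds\le C(d+k\lambda)^2, \tag{5}
$$

$$
\mathbb ET_\pm-\tilde m_k(g)-\mathbb E\int_0^{T_\pm}\big[f(y_s,s)-g(X_s,s)\big]\phi_g(X_s,s)\,ds\preceq k^2. \tag{6}
$$

The proof is in Appendix A. The shift thus accounts for the boundary for every bounded force, and any failure must come from the bulk integral in (6).

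We will need to condition on an earlier time. Put $\mathcal S(s,\ell)=\{0\le s<T_\pm,\ X_s<\theta-\ell/\eta\}$ and $d_s=\min(1,\theta-X_s)$. Let $k\le\ell\le\eta$ and $0\le\Delta\le2\ell^2/\eta$. Escape from $\mathcal S(s,\ell)$ within time $\Delta$ has negligible probability, so (5) gives

$$
\mathbb E\int\big|\mathbf 1\{0\le s<T_\pm\}-\mathbf 1_{\mathcal S(s-\Delta,\ell)}\big|\,ds\preceq\ell^2,\qquad
\mathbb E\int\mathbf 1_{\mathcal S(s,\ell)}\,d_s^{-1/2}\,ds\le C. \tag{7}
$$

Finally, in the inner variables $r=y/k$ and $t=s/k^2$, system (1) reads

$$
\dot r=z+b(r,t),\qquad dz=-z\,dt+dW,\qquad b(r,t)=kf(kr,k^2t). \tag{8}
$$

The inner force $b$ has Hölder constant $\varepsilon=k^{1+\beta}$.

## III. Traveling ridges and waves

### A. A ratchet for every velocity

A moving potential can capture and carry a particle, as in the "Brownian surfers" of Borromeo and Marchesoni [12]. We provide such a carrier for every value of the noise in a fixed range.

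The scales are chosen as follows. A ridge of height about $A$ holds the particle until $z$ has changed by about $A$, which takes a time $A^2$. Ridges of equal speed should therefore be about $A^3$ apart. We need about $1/A$ different speeds, so each ridge can have width at most about $A^4$. The Hölder condition then becomes $A\approx\varepsilon A^{4\beta}$.

Let $0\le\beta\le1/8$ and $0<\kappa<1$. Put $A=(\kappa^\beta\varepsilon/8)^{1/(1-4\beta)}$, $w=\kappa A^4$, and

$$
b(r,t)=4A\max_{j\in\mathbb Z,\ |j|\le1/A}\Big(1-\frac{\operatorname{dist}(r-jAt,\tfrac12A^3\mathbb Z)}{w}\Big)_+ . \tag{9}
$$

This function lies in $[0,4A]$ and has Lipschitz constant $4A/w$ in each variable. Since $4Aw^{-\beta}=\varepsilon/2$, the corresponding $f$ belongs to $\mathcal C_\beta$ and satisfies the time condition of Theorem 1. Its amplitude is $4a$, where

$$
a=A/k=c_\kappa\,k^{5\beta/(1-4\beta)} .
$$

*Colored noise.* Suppose that $|z_{t_0}|\le1/2$ and that $|z_t-z_{t_0}|\le A/2$ on $[t_0,t_0+A^2]$. Given the first condition, the second has conditional probability bounded below by Brownian scaling. Choose $j$ such that $A\le jA-z_t\le3A$ throughout the interval.

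On a crest of the $j$th family, the relative velocity is $z+4A-jA\ge A$. The coordinate $r-jAt$ therefore cannot cross a crest downward, and it decreases by at most $A^3/2$. Hence

$$
\int_{t_0}^{t_0+A^2}b(r_t,t)\,dt\ \ge\ \int_{t_0}^{t_0+A^2}(jA-z_t)\,dt-\frac{A^3}2\ \ge\ \frac{A^3}2 .
$$

The average of $f$ over such a block is at least $a/2$.

Now let the ridges act during a closed time window $I\subset(0,S)$, with any force bounded by $1$ at other times. Divide $I$ into these blocks. By Girsanov's theorem, with probability bounded below, $X$ stays within $(\theta-y_0)/4$ of $X_0$ until a time $k^2\lambda$ before a given block. In the remaining time $z$ relaxes, so $|z|\le1/2$ at the start of the block with conditional probability bounded below. Outside a negligible event, $X$ moves by $o(1)$ until the end of the block, no escape has occurred, and $\phi_0(X_s,s)$ is bounded away from zero. Since $f\phi_0\le0$ on all of $I$,

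$$
\mathbb E\int_I\mathbf 1\{s<T_+\}f(y_s,s)\,\phi_0(X_s,s)\,ds\le-c_Ia \tag{10}
$$

for small $k$, with $c_I>0$ independent of $\kappa$.

*White noise.* At each time, the support of (9) fills a fraction at most $12\kappa$ of each spatial period. A Brownian particle lies in it at time $s$ with probability at most $C\kappa(1+s^{-1/2})$. Girsanov's theorem and the Cauchy–Schwarz inequality give

$$
\mathbb E\int_0^Sf(\tilde y_s,s)\,ds\le Ca\sqrt\kappa \tag{11}
$$

for any white-noise process $\tilde y$ with drift bounded by $1$.

Equation (6) with $g=0$, together with (10), gives $m_k(f)\le\tilde m_k(0)-c_Ia+o(a)$. Itô's formula for $U_0(\tilde y_s,s)$, together with (11), gives $\tilde m_k(f)\ge\tilde m_k(0)-Ca\sqrt\kappa$. Fixing $\kappa$ small proves the lower bound of Theorem 1 for $0\le\beta\le1/8$.

### B. One force for a sequence of correlation times

Let $0<\beta<1/9$ and $s_n=S(1-2^{-n})$. Choose Lipschitz functions $0\le\chi_n\le1$, supported in $[s_n,s_{n+1}]$ and equal to $1$ on its middle half. Let $c_n$ be the constant in (10) for that middle half. Put

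$$
f=\sum_{n\ge1}\chi_n(s)f_n(y,s),
$$

where $f_n$ is the ridge force with parameters $\kappa_n,k_n$ and amplitude $4a_n$. The windows do not overlap, so $f\in\mathcal C_\beta$.

Let $g$ be the sum of the first $n-1$ terms. It is Lipschitz, so the times $s<s_n$ contribute at most $C_nk$ to (6), where $C_n$ depends only on earlier choices. For $s\ge s_n$ we have $g=0$, $\phi_g=\phi_0\le0$, and $f\ge0$. At $k=k_n$, equations (6), (10), and (11) give

$$
m_k(f)\le\tilde m_k(g)+C_nk-c_na_n,\qquad
\tilde m_k(f)\ge\tilde m_k(g)-Ca_n\sqrt{\kappa_n}-C\sup_{j>n}a_j .
$$

First choose $\kappa_n$ with $C\sqrt{\kappa_n}\le c_n/4$. As $k_n\to0$, we have $a_n\to0$ and $a_n/k_n\to\infty$. We can therefore choose $k_n<1/n$ so small that $c_na_n\ge2(n+C_n)k_n$ and $Ca_n\le c_ja_j/4$ for all $j<n$. Then

$$
m_{k_n}(f)-\tilde m_{k_n}(f)\le-nk_n .
$$

Since $\phi_f$ is bounded, moving the white-noise threshold by $O(k)$ changes $\tilde m_k(f)$ by $O(k)$. This proves Theorem 2.

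### C. A traveling wave

For $1/8\le\beta<1/2$ we use the stochastic Stokes drift of Jansons and Lythe [13]. Take $b=\frac\varepsilon2\cos(r-\omega t)$ with fixed $0<\omega\le1$. This force satisfies both Hölder conditions.

Condition on the past at inner time $t-1/\eta$, and let $r^0$ be the force-free continuation from there. Up to an error $\preceq\varepsilon^3$,

$$
b(r_t,t)=b(r^0_t,t)+\partial_rb(r^0_t,t)\int_{t-1/\eta}^tb(r^0_{t'},t')\,dt' .
$$

The first term has negligible mean, because $r_t^0$ is Gaussian with variance of order $1/\eta$. This remains true after multiplication by the Brownian increment.

In the second term, write the product of sine and cosine in terms of the sum and the difference of the phases. The sum again has negligible mean. The difference contributes $\varepsilon^2v$ up to a negligible error, where

$$
v=\frac18\int_0^\infty\sin(\omega t)\,e^{-\Sigma(t)/2}\,dt .
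$$

Here $\Sigma(t)=t-1+e^{-t}$ is the variance of a stationary free increment. For white noise the same calculation gives a value $\tilde v$ with $\Sigma(t)=t$. Comparing derivatives at $\omega=0$ shows that $v>\tilde v$ for small $\omega$.

Insert the expansion into (6) with $g=0$, and use (7) with $\ell=k$. Expand $\phi_0(X_s,s)$ to first order in the Brownian increment. By (4) with exponent $1/2$, the remainder is $\preceq k^{3/2}d^{-1/2}$. All errors together are $\preceq k^{3/2+\beta}$, which is $o(k^{1+2\beta})$ for small $\delta$.

The processes $y$, $X$, and $\tilde y$ converge uniformly in probability to $y_0+W$. Hence $\mathbb E\int_0^{T_\pm}\phi_0(X_s,s)\,ds$ and its white-noise counterpart have the same limit $-\mu<0$. Since $\varepsilon^2/k=k^{1+2\beta}$,

$$
m_k(f)-\tilde m_k(f)=-\mu(v-\tilde v)\,k^{1+2\beta}+o(k^{1+2\beta}).
$$

This completes the lower bound of Theorem 1.

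## IV. Drift induced by a rough force

We now bound the drift that an arbitrary force can induce in (8).

**Proposition.** *Let $0<\beta\le1/8$, $k^2\le\varepsilon\le k$, and $D=\varepsilon^{1/(1-4\beta)}$. Let $b$ and $h$ be Borel functions bounded by $1$, each with spatial modulus of continuity $\varepsilon\max(\ell^\beta,\ell)$. Let $(r,z)$ solve (8) from a point with $|z_0|\le\lambda$, and put $\hat r_t=r_0+\int_0^t[z_{t'}+b(r_0,t')]\,dt'$. Then*

$$
\mathbb E\int_{1/\eta}^{1/\eta+1}\big[h(r_t,t)-h(\hat r_t,t)\big]\,dt\preceq D. \tag{12}
$$

For $f\in\mathcal C_\beta$ we apply this with exponent $\min(\beta,1/8)$ and $\varepsilon=k^{1+\beta}$. In both ranges $D/k=k^\gamma$. Appendix B deduces the upper bound of Theorem 1.

The proof combines two estimates. Trajectories that deviate little from a Gaussian prediction cannot concentrate. Trajectories that do not concentrate average out the fine structure of the force, and so deviate little. Short-time Gaussian prediction goes back to Fournier and Printems [14] and Debussche and Romito [15]. The averaging step adapts Córdoba's count of intersections between tubes [16] and is a form of velocity averaging [17].

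### A. Decomposition into scales

For dyadic $\ell\le1$, let $h^\ell$ be a smooth Fourier cutoff in $r$ that keeps wave numbers below $1/(2\ell)$ and removes those above $1/\ell$. Put $h_\ell=h^{\ell/2}-h^\ell$. Its wave numbers lie in $[1/(2\ell),2/\ell]$, and we say that such a function has *scale* $\ell$. With $A_\ell=\varepsilon\ell^\beta$,

$$
|h_\ell|+|h-h^\ell|+\ell|\partial_rh_\ell|+\ell|\partial_rh^\ell|\le CA_\ell,\qquad
\ell=D^4(A_\ell/D)^{1/\beta}. \tag{13}
$$

The same bounds hold for $b$. If $\varphi$ has scale $\ell$ and $G$ is Gaussian, then

$$
|\mathbb E\varphi(G)|\le Ce^{-c\operatorname{Var}(G)/\ell^2}\|\varphi\|_\infty . \tag{14}
$$

The part of $h$ coarser than $\eta^3$ has Lipschitz constant $\preceq\varepsilon$, and $r-\hat r\preceq\varepsilon$. Its contribution to (12) is $\preceq\varepsilon^2\le D$. By (14), the finer scales have negligible mean along $\hat r$. After conditioning at time $1/\eta-3$ and shifting time, it remains to prove

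$$
\sum_{\ell\le\eta^3}\Big|\mathbb E\int_3^4h_\ell(r_t,t)\,dt\Big|\preceq D. \tag{15}
$$

Let $\Omega_0$ be the event that, on $[0,4]$,

$$
|z_t|\le\lambda^2,\qquad |z_t-z_{t'}|\le\lambda^2\max(|t-t'|^{1/2},D).
$$

Its complement is negligible.

### B. Concentration in phase space

Put $u_j=\eta^j$, and let $J$ be the first index with $u_J<D$. It is bounded independently of $k$. For $0\le j<J$ and $u=u_j$, let $\ell_j$ be the largest dyadic $\ell$ with $\ell/A_\ell\le\eta^{-4}u^2$. For small $\delta$ we have $\ell_j<1$, and $b^{\ell_j}$ has Lipschitz constant at most $C\eta^4u^{-2}$.

For $t\in[1,4]$ put $t_j=t-u^2$. On $[t_j,t]$ define a prediction by

$$
\dot{\bar r}=z_{t_j}+b^{\ell_j}(\bar r,\cdot),\qquad \bar r_{t_j}=r_{t_j},\qquad
\check r_{t'}=\bar r_{t'}+\int_{t_j}^{t'}(z-z_{t_j}). \tag{16}
$$

Given $\mathcal F_{t_j}$, the pair $(\check r_t,z_t)$ is Gaussian with density at most $Cu^{-4}$. Let

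$$
G_j=\Omega_0\cap\{|r_t-\check r_t|\le u_{j+1}^3\},\qquad p_j(t)=\mathbb P(G_j^c),
$$

$$
\Lambda(t)=D^3+\sup_{t'\in[t,4]}\ \max_{j<J}u_j^3\,p_j(t')\le2 .
$$

The next lemma shows that $\Lambda$ limits the length over which trajectories can bunch together. A prime on a process denotes an independent copy.

**Lemma 2.** *For $t\in[1,4]$, any event $E$, and any $\ell,w>0$,*

$$
\mathbb P^{\otimes2}\big(E\times E;\ |r_t-r'_t|\le\ell,\ |z_t-z'_t|\le w\big)\preceq w\big(\ell\,\mathbb P(E)+\Lambda(t)\big).
$$

*Proof.* We construct decreasing events $E_0,\dots,E_J$ such that

$$
\mathbb P\big(E_j;\ (r_t,z_t)\in Q\big)\le K_j|Q|,\qquad K_j=(C\lambda^4)^{j+1}, \tag{17}
$$

for all rectangles $Q$ whose $r$-side is at least $u_j^3$. Take $E_0$ to be the whole space. Then (17) holds because $z_t$ has bounded density.

Put $F_j=\{\mathbb P(E_j\cap G_j\mid\mathcal F_{t_j})\ge1/2\}$ and $E_{j+1}=E_j\cap G_j\cap F_j$. Markov's inequality gives

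$$
\mathbb P(E_{j+1}^c)\le3\mathbb P(E_j^c)+3p_j(t). \tag{18}
$$

By subdivision, it suffices to check (17) at step $j+1$ for rectangles with $r$-side in $[u_{j+1}^3,2u_{j+1}^3]$ and $z$-side at most $u=u_j$. On $G_j$, the $\mathcal F_{t_j}$-measurable point $Z=(\bar r_t,z_{t_j})$ differs from $(r_t,z_t)$ by at most $(2\lambda^2u^3,\lambda^2u)$. Thus $(r_t,z_t)\in Q$ implies both $(\check r_t,z_t)\in3Q$ and $Z\in Q'$, where $Q'$ is a fixed rectangle of size $C\lambda^2u^3\times C\lambda^2u$. Therefore

$$
\begin{aligned}
\mathbb P\big(E_{j+1};(r_t,z_t)\in Q\big)&\le Cu^{-4}|Q|\,\mathbb P(F_j;Z\in Q')\\
&\le2Cu^{-4}|Q|\,\mathbb P(E_j\cap G_j;Z\in Q')\\
&\le2Cu^{-4}|Q|\,K_j|3Q'|,
\end{aligned}
$$

which proves (17).

Now split $E$ into the sets $E^{(j)}=E\cap E_j\setminus E_{j+1}$, with $E_{J+1}=\emptyset$. Tile the plane by $\ell\times w$ rectangles. The probability in the lemma is at most

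$$
9\sum_Q\mathbb P\big(E;(r_t,z_t)\in Q\big)^2\le9(J+1)\sum_{j=0}^J\mathbb P(E^{(j)})\,K_j\,(\ell+u_j^3)\,w .
$$

By (18) and $u_J<D$, each product $u_j^3\,\mathbb P(E^{(j)})$ is $\preceq\Lambda(t)$. ∎

### C. Encounters of two trajectories

**Lemma 3.** *Let $\ell\le1$ satisfy $A_\ell\ge\eta^4D$, and put $v=\max(A_\ell,\ell^{1/3})$. Let $\varphi(\cdot,t)$ have scale $\ell$, and let $I\subset[t_*,4]$ be an interval, with $t_*\ge1$. Let $E\subset\Omega_0$, let $\sigma$ be a random variable with $|\sigma|\le\mathbf 1_E$, and let $e$ be an absolutely continuous process with $e\preceq\ell$ and $\dot e\preceq v$ on $E$. No adaptedness is required. Then*

$$
\mathbb E\,\sigma\int_I\varphi(r_t+e_t,t)\,dt\preceq\|\varphi\|_\infty\Big(|I|+\frac\ell v\Big)\sqrt{v\Big(\mathbb P(E)+\frac{\Lambda(t_*)}\ell\Big)} .
$$

*Proof.* By subdivision we may assume $|I|\le\ell/v$. Let $\chi$ be a smooth even probability density on $[-1/2,1/2]$, and put $\psi(x)=\ell^{-1}\chi'(x/\ell)$. Its Fourier transform has no zeros at scale $\ell$. Hence $\varphi=\psi*\tilde\varphi$ with $\|\tilde\varphi\|_\infty\le C\|\varphi\|_\infty$.

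On $E$, the path $\rho=r+e$ stays in a fixed interval of length $\preceq1$. By the Cauchy–Schwarz inequality, the square of the quantity to be estimated is $\preceq\|\varphi\|_\infty^2|I|$ times

$$
\int_I\!\int\big(\mathbb E\,\sigma\psi(\rho_t-x)\big)^2dx\,dt=\mathbb E^{\otimes2}[\sigma\sigma'K],\qquad
K=\int_I\ell^{-1}\Psi'(\xi_t/\ell)\,dt .
$$

Here $\xi=\rho-\rho'$, and $\Psi=-(\chi*\chi)'$ is supported in $[-1,1]$.

Since $|I|^{1/2}\le v$ and $D\preceq v$, on $E\times E$ the difference $\zeta_t=z_t-z_t'$ deviates from its initial value $\zeta$ on $I$ by $\preceq v$. Whenever $|\xi_t|\le\ell$, the two forces differ by $\preceq A_\ell$, so $\dot\xi_t-\zeta\preceq v$. The chain rule gives

$$
\zeta K=\big[\Psi(\xi/\ell)\big]_{\partial I}+\int_I(\zeta-\dot\xi_t)\,\ell^{-1}\Psi'(\xi_t/\ell)\,dt .
$$

Adding the direct bound on $v|K|$, we obtain

$$
K\preceq\int\frac{\mathbf 1\{|\xi_t|\le\ell\}}{|\zeta_t|+v}\,\nu(dt).
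$$

The measure $\nu$ consists of unit masses at the ends of $I$ and the density $v/\ell$ on $I$, so its total mass is at most $3$.

Split $|\zeta_t|+v$ into $O(\lambda)$ dyadic ranges and apply Lemma 2 to each. This gives $\mathbb E^{\otimes2}[\sigma\sigma'K]\preceq\ell\,\mathbb P(E)+\Lambda(t_*)$, and the claim follows. ∎

### D. Closing the estimate

**Lemma 4.** $\Lambda(2)\preceq D^3$.

*Proof.* Fix $t\in[3/2,4]$ and $j<J$. Put $u=u_j$, $E=\Omega_0\setminus G_j$, and $p=\mathbb P(E)$. Call a dyadic scale *active* if $\ell\le\ell_j$ and $A_\ell\ge\eta^4u$. There are $O(\lambda)$ active scales. By the definition of $\ell_j$, each of them satisfies

$$
D\le u\preceq A_\ell,\qquad \ell/A_\ell\preceq u^2,\qquad \ell\preceq A_\ell^3 . \tag{19}
$$

Let $R(t')$ be the sum of $\int_{t_j}^{t'}b_\ell(r,\cdot)$ over the active scales. The other scales $\ell\le\ell_j$ displace the particle by at most $C\eta^4u^3$. On $\Omega_0$, the Lipschitz bound for $b^{\ell_j}$ and Gronwall's inequality give

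$$
|r_t-\check r_t|\le C\lambda^2\eta^4u^3+|R(t)|+Cu^{-2}\int_{t_j}^t|R(t')|\,dt' .
$$

On $E$ the left side exceeds $\eta^3u^3$, and the first term on the right is less than half of this. If no scale is active, then $p=0$.

Otherwise $u^2\le\eta^{-8}\varepsilon^2\le k$. Take expectations on $E$ and apply Lemma 3, with $\sigma$ equal to $\mathbf 1_E$ times the sign of each integral. By (19),

$$
u^3p\preceq\max_{\ell\text{ active}}u^2A_\ell^{3/2}\sqrt{p+\Lambda(t-k)/\ell}\ .
$$

On the right we use $p\le u^{-3}\Lambda(t-k)$. By (19), both $uA_\ell^3$ and $u^4A_\ell^3/\ell$ are $\preceq A_\ell^7/\ell$. By (13) and $\beta\le1/8$,

$$
A_\ell^7/\ell=D^3(A_\ell/D)^{7-1/\beta}\preceq D^3 .
$$

Thus $u^3p\preceq\sqrt{D^3\Lambda(t-k)}$. Since $p_j(t)-p$ is negligible and $\Lambda$ is nonincreasing,

$$
\Lambda(t)\le\tfrac12\Lambda(t-k)+\eta^{-C}D^3 .
$$

Iterating $\lceil\lambda^2\rceil$ times from $t=2$ proves the lemma. ∎

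### E. Summation over scales

Put $A_*=\varepsilon^{1/(1-3\beta)}$. For $\beta\le1/8$ we have $A_*^{3/2}\le D\le A_*$. The scales with $A_\ell<D$ contribute at most $CD$ to (15). There are $O(\lambda)$ remaining scales, of two kinds.

*Fine scales, $\ell\le A_\ell^3$.* Here $D\le A_\ell\le A_*$. Lemmas 3 and 4, with $\sigma=\mathbf 1_{\Omega_0}$, show that the contribution is

$$
\preceq A_\ell^{3/2}+\big(A_\ell^3D^3/\ell\big)^{1/2}\le A_*^{3/2}+D(A_\ell/D)^{(3-1/\beta)/2}\le2D .
$$

*Coarse scales, $A_\ell^3<\ell\le\eta^3$.* Put $u=\ell^{1/3}$, so that $u>A_*$ and $u>A_\ell$. Divide $[3,4]$ into at most $2u^{-2}$ intervals $I$ of length at most $u^2$. For each $I$, construct the prediction (16) with force $b^\ell$, starting a time $u^2/\eta$ before $I$. By (14), $\mathbb Eh_\ell(\check r_t,t)$ is negligible on $I$.

Let $e=\check r-r$ and $m=\sup|r-\bar r|/\ell$. On $\Omega_0$,

$$
|\dot e|\le CA_\ell(1+m^\beta)+\varepsilon\ell m,\qquad
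m\ell\le C\lambda^2\eta^{-3/2}\ell+2\eta^{-1}u^2\sup|\dot e| .
$$

These inequalities give $m\preceq1$, and hence $\dot e\preceq A_\ell$ and $e\preceq\ell$. Writing $e_t$ as the integral of $\dot e$, we have

$$
\int_I\big[h_\ell(\check r_t,t)-h_\ell(r_t,t)\big]dt
=\int_0^1d\vartheta\int dt'\,\dot e_{t'}\int_{I\cap[t',\infty)}\partial_rh_\ell(r_t+\vartheta e_t,t)\,dt .
$$

The variable $t'$ ranges over an interval of length $\preceq u^2$. Apply Lemma 3 with $v=u$ and $\sigma$ proportional to $\dot e_{t'}\mathbf 1_{\Omega_0}$. Since $\Lambda(3)\preceq\ell$, the expectation is $\preceq u^2A_\ell\cdot(A_\ell/\ell)\,u^{5/2}$. Summing over $I$ gives a contribution

$$
\preceq A_\ell^2u^{-1/2}=\varepsilon^2u^{6\beta-1/2}\le\max(\varepsilon^2,A_*^{3/2})\le D,
$$

where we used $A_*\le u\le1$. This proves (15) and the Proposition.

## V. Discussion

The reduction of [6] makes two assertions: the color of the noise displaces the boundary, and it leaves the bulk unchanged to first order. For the truncated MFPT, Lemma 1 establishes the first for every bounded measurable force. The second holds uniformly over $\mathcal C_\beta$ exactly when $\beta>1/9$. For merely bounded forces, even the zeroth order is not uniform.

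The examples do not contradict the use of the rule for smooth forces. At $\beta=1/9$ the ridges have amplitude of order $k$ and width of order $k^9$, so the theorem shows the rule to be very robust. Nor does the upper bound conflict with the finite high-frequency response found in [4], which concerns the instantaneous flux rather than a time-integrated quantity.

We have not treated unbounded forces or reset, and the sharp exponent for static forces may be larger. For $\beta\ge1/2$ the theorem gives the upper bound $k^{2-o(1)}$, but we have not proved a matching lower bound there.

## Appendix A: Boundary condition at threshold

*Occupation bound.* Put $\theta_1=\theta+2k\lambda$ and $d_1=d+2k\lambda$. We may assume $d_1\le1/4$. Let $\psi(x)=\int_0^x(d_1-x')_+\,dx'$. Until $X$ reaches $\theta_1$, the process $\psi(\theta_1-X_s)$ lies in $[0,d_1^2/2]$ and has drift at most $-\frac14\mathbf 1\{X_s>\theta-d\}$. Outside a negligible event, $X$ does not reach $\theta_1$ before $T^*$. This proves (5).

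*The free boundary layer.* Take $b=0$ in (8) and start from $r<0$. Let $T_0$ be the hitting time of $0$, and put $N(r,z)=\mathbb E_{r,z}z_{T_0}$ and $z^*=\sup_{t\le T_0}|z_t|$. Since $r_t+z_t$ is a Brownian motion, for $v\ge|z|$ and any $t>0$,

$$
\mathbb P(z^*>v)\le(v+|r|+|z|)\,t^{-1/2}+C(1+t)e^{-c(v-|z|)^2}.
$$

The choice $t=e^{c(v-|z|)^2/2}$ shows that $z^*$ has Gaussian tails and that $0\le N\le C(1+|r|+|z|)$. By the Markov property and Hörmander's theorem, $N$ is a smooth solution of

$$
\big(\tfrac12\partial_z^2-z\partial_z+z\partial_r\big)N=0\qquad(r<0).
$$

It extends continuously to the points $(0,z)$ with $z>0$, where it equals $z$.

Optional stopping and Fatou's lemma give $N(r,z)\ge r+z$. Hence, for $a>0$,

$$
N(r-a,z)=\mathbb E_{r,z}N(-a,z_{T_0})\ge N(r,z)-a .
$$

Thus $\partial_rN\le1$, and so

$$
\int_{-2/\eta}^0|\partial_rN|\,dr\preceq1\qquad\text{for }|z|\le\lambda. \tag{A1}
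$$

To find the behavior as $r\to-\infty$, start at $(0,0)$, wait until the position reaches $1$, and then wait for the next zero of $z$. At that moment the position is at its running maximum $H$, and the process regenerates.

The variable $H-1$ is the velocity at level $1$ plus a Brownian increment over an Ornstein–Uhlenbeck hitting time, so it has an exponential moment. Level $1$ is almost surely crossed with nonzero velocity, by Bulinskaya's lemma. Hence $H$ is the position at the first zero of $z$ after some positive rational time. Each of these countably many positions has a density, and so does $H$.

The function $F(a)=N(-a,0)$ solves $F(a)=F_0(a)+\mathbb E[F(a-H);H<a]$, with $|F_0(a)|\le Ce^{-ca}$. When $H$ has a density and an exponential moment, the locally bounded solution of such a renewal equation converges exponentially fast [18]. For an initial velocity $|z|\le\lambda$, the first regeneration distance exceeds $a$ with probability at most $Ce^{C\lambda-ca}$. Consequently there is a constant $N_\infty$ such that

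$$
N(r,z)-N_\infty\ \text{ is negligible for } -2/\eta\le r\le-1/\eta,\ |z|\le\lambda. \tag{A2}
$$

The function $N-r-z$ solves the Milne problem: it vanishes for $r=0$, $z>0$, and is asymptotic to $-r-z+N_\infty$. The known extrapolation length of this problem is $N_\infty=|\zeta(1/2)|/\sqrt2=\alpha/2$ [2,3,19]. This is the only place where the value of $\alpha$ enters.

*Proof of (6).* Let $\theta'$ be the random threshold and $r_s=(y_s-\theta')/k$. Put $c(s)=k^{-2}\int_s^{s+k^2}\phi_g(\tilde\theta,s')\,ds'$. By (3), $|c-\phi_g(\tilde\theta,\cdot)|\le Ck$ and $|\dot c|\le C/k$, and also $c(S)=0$. Let $\chi$ be smooth, equal to $1$ on $[-1,0]$ and to $0$ below $-2$. Apply Itô's formula to

$$
V_s=U_g(X_s,s)-k\,c(s)\,\chi(\eta r_s)\big[N(r_s,z_s)-\alpha/2\big]
$$

up to $T_\pm$, stopping earlier on the negligible event that $|z|$ reaches $\lambda$.

The first term has drift $-1+[f(y_s,s)-g(X_s,s)]\phi_g(X_s,s)$ while $X_s<\tilde\theta$. By (5), the other times contribute $\preceq k^2$. The drift of the subtracted term is

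$$
k\dot c\,\chi\,(N-\alpha/2)+c\,\eta\chi'\,(f+z/k)(N-\alpha/2)+c\,\chi f\,\partial_rN .
$$

The first summand contributes $\preceq k^2$ by (5), and the second is negligible by (A2).

For the third summand, condition on the path up to $s-k^2$, but not on $\theta'$. Then $y_s/k$ is within $k$ of a variable that is jointly Gaussian with $z_s$, with a fixed nondegenerate covariance. Since $\theta'/k$ is independent and uniform on an interval of length $k$, the pair $(r_s,z_s)$ has bounded conditional density. By (A1), the conditional mean of the absolute value of the stopped summand is $\preceq1$. It vanishes unless $s-k^2<T^*$ and $X_{s-k^2}>\theta-3k/\eta$. By (5), it also contributes $\preceq k^2$.

It remains to evaluate the endpoints. By (3) and $\mathbb Ez_0=0$, we have $\mathbb EV_0-\tilde m_k(g)\preceq k^2$. At the horizon, $V_S=0$. At an escape with $z>0$ we have $N=z$ and $X-\tilde\theta=k(z-\alpha/2)+O(k^2)$, so $V\preceq k^2$ by (3).

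An escape with $z\le0$ requires $z\ge-k$. The thresholds at which this happens lie in the image under $y$ of the set

$$
\{s\le T^*:\ |z_s|\le k,\ |y_s-\theta|\le k^2\}.
$$

On this set $|dy/ds|\le2$. Its mean length is $\preceq k^4$, by the same conditioning and (5). Such an escape therefore has probability $\preceq k^2$, and on it $V\preceq k$. This proves (6). ∎

## Appendix B: From the local estimate to the escape time

Let $f\in\mathcal C_\beta$ with $0<\beta<1/2$. Take $g=f$ in (6), write $\phi=\phi_f$, and include the random threshold in $\mathcal F_0$. We must show that

$$
\mathbb E\int_0^{T_\pm}H_s\,ds\preceq k^\gamma,\qquad H_s=\big[f(y_s,s)-f(X_s,s)\big]\phi(X_s,s).
$$

Since $\gamma\le1+2\beta<2$, errors $\preceq k^{1+2\beta}$ are admissible. By (7), they may carry a factor $d^{-\beta}$, where $d$ is evaluated at the conditioning time. We suppress the time argument $s$ of $f$ and $\phi$.

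*Averaging over the noise.* Write $s=s_0+\Delta$ and average $\Delta$ over $[k^2/\eta,\,k^2/\eta+k^2]$. By (7), we may replace $\{s<T_\pm\}$ by $\mathcal S(s_0,k)$. Condition on $\mathcal F_{s_0}$ and put

$$
x=X_{s_0}+\int_{s_0}^sf(y_{s_0},s')\,ds',\qquad B=W_s-W_{s_0},\qquad \hat X=x+B,\qquad \hat y=\hat X-kz_s .
$$

Then $X_s-\hat X=y_s-\hat y\preceq k^{2+\beta}$. We make four replacements in the conditional mean of $H_s$.

1. Replace $\phi(X_s)$ by $\phi(x)+\phi'(x)B$. By (4) and $f(y_s)-f(X_s)\preceq k^\beta$, the error is $\preceq k^{1+2\beta}d^{-\beta}$.
2. In the term containing $B$, replace $(y_s,X_s)$ by $(\hat y,\hat X)$. The error is $\preceq k\cdot k^{2\beta}$.
3. Replace $\phi(x)f(X_s)$ by $\phi(x)f(\hat X)$. By Girsanov's theorem and Pinsker's inequality, the two conditional laws differ by $\preceq k^{1+\beta}$ in total variation. Since $f-f(x)\preceq k^\beta$ on the relevant range, the error is $\preceq k^{1+2\beta}$.
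4. Replace $\phi(x)f(y_s)$ by $\phi(x)f(\hat y)$. Conditionally, $\phi(x)$ is a bounded deterministic function of time. The Proposition, with $h$ proportional to $\phi(x)b$, bounds the error averaged over $\Delta$ by $\preceq D/k=k^\gamma$.

Up to negligible terms, $\hat y$ has mean $x$, variance $\Delta_1=\Delta-\frac32k^2$, and covariance $\Delta_2=\Delta-k^2$ with $B$. Gaussian integration by parts leaves

$$
\phi(x)\,(P_{\Delta_1}-P_\Delta)f(x)+\phi'(x)\,\partial_x(\Delta_2P_{\Delta_1}-\Delta P_\Delta)f(x). \tag{B1}
$$

*Averaging over the position.* Fix $\Delta$ and decompose the explicit $f$ in (B1) into scales $\ell$, now in the variable $y$. Scales $\ell<k$ are negligible by (14). The part coarser than $\eta$ contributes $\preceq k^2$. Each of the $O(\lambda)$ scales $k\le\ell\le\eta$ contributes $\phi g_0+\phi'g_1$, where $g_0$ and $g_1$ have scale $\ell$ and

$$
|g_0|+\ell|g_0'|\preceq k^2\ell^{\beta-2},\qquad |g_1|+\ell|g_1'|\preceq k^2\ell^{\beta-1}.
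$$

Put $s_1=s_0-\ell^2/\eta$. By (7), replacing $\mathcal S(s_0,k)$ by $\mathcal S(s_1,\ell)$ costs $\preceq k^2\ell^\beta$. Let

$$
x_1=X_{s_1}+\int_{s_1}^sf(y_{s_1},s')\,ds',\qquad B_1=W_{s_0}-W_{s_1}.
$$

Then $x-x_1-B_1\preceq\ell^{2+\beta}$. By (4), up to an error $\preceq k^2\ell^{2\beta-1}d^{-\beta}$, the contribution equals

$$
\big[\phi(x_1)+\phi'(x_1)B_1\big]g_0(x_1+B_1)+\phi'(x_1)\,g_1(x_1+B_1).
$$

Its mean given $\mathcal F_{s_1}$ is negligible, by (14) and Gaussian integration by parts. Finally, $k^2\ell^{2\beta-1}\le k^{1+2\beta}$. This completes the proof of Theorem 1. ∎
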